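# Sharp Step Sizes and Dimension-Free Local Rates for Heavy Ball Momentum in Min-Max Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng, Fujii, Skoulakis, Wang and Cevher (2025) analyzed the local convergence of heavy ball (HB) momentum in min-max games. Their theorems concern approximating differential equations and games dominated by interaction. We analyze the algorithms themselves, without that restriction. For alternating updates with momentum $\beta<0$, we prove that the step size threshold is exactly $2(1+\beta)/\Lambda$, where $\Lambda$ is the top eigenvalue of a symmetrized Hessian. In locally convex-concave games this holds even at degenerate equilibria. For both update schemes and both signs of $\beta$, we determine the number of iterations needed on each individual game, up to constants independent of the game and its dimension. When a scheme amplifies rotation, we also determine, up to constants, the step sizes that keep transient growth bounded. The last two results depend on singular values of the shifted Jacobian. The earlier eigenvalue condition allows transient growth that is unbounded in the dimension.

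## 1 Introduction

Heavy ball momentum (Polyak, 1964) has a simple local theory in minimization. It is stable when the step size is below $2(1+\beta)$ divided by the top eigenvalue of the Hessian, and the eigenvalues determine its speed. In a min-max game the Jacobian is usually not normal, the order of the players' moves matters, and negative momentum can help (Gidel et al., 2019).

Feng et al. (2025) studied these effects through differential equations with local error $O(h^3)$, where $h$ is the step size. Let $\mathcal J$ be the Jacobian of the gradient descent-ascent flow at a local Nash equilibrium. Their Theorem 4.6 assumes a partial curvature condition and $|\Im\lambda|>|\Re\lambda|$ on $\mathrm{Sp}(\mathcal J)$. It shows that the equation for simultaneous updates converges locally if
$$h<\frac{2(1-\beta)^2}{1+\beta}\min_{\lambda\in\mathrm{Sp}(\mathcal J)}\frac{|\Re\lambda|}{(\Im\lambda)^2-(\Re\lambda)^2}.\tag{1}$$
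Their Theorem 4.9 treats alternation as a perturbation. It needs small steps, small curvature, and a square invertible coupling matrix with distinct singular values.

These results give no iteration count, and the equations can misjudge the stable range. For $f(x,y)=xy$ and $\beta=-1/2$, the alternating equation is stable for all $h\le4$, while the algorithm is unstable for $h>1$. This leads to our question:

*On a given game, which step sizes make heavy ball momentum converge locally, and how many iterations does it need?*

### 1.1 Summary of Contributions

- **Step Sizes.** Alternating HB with $\beta<0$ is linearly stable at a nondegenerate local Nash equilibrium if and only if $h\Lambda<2(1+\beta)$ (Theorem 4.2). For locally convex-concave payoffs, convergence up to this threshold needs no nondegeneracy (Theorem 4.3). For $\beta>0$ we give a sufficient condition that is asymptotically exact in the setting of Feng et al. (Proposition 4.7).
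- **Convergence Rates.** For both schemes, the worst-case time to halve a small error is of order $1/\Psi$, for one explicit quantity $\Psi$ (Theorem 4.4). Both bounds hold on every nondegenerate game, with dimension-free constants. The condition that replaces (1) is necessary up to constants (Theorem 4.5), and (1) does not suffice (Example 4.6).

### 1.2 Related Works

**Momentum in Games.** For simultaneous HB, linear stability is known to be equivalent to the spectrum lying in an ellipse; see Zhang, Poupart and Yu (2022, Appendix D). Feng, Ou and Wang (2026) obtain eigenvalue conditions for simultaneous Adam. Our contribution for simultaneous updates is the non-asymptotic theory.

**Alternating Updates.** Gidel et al. (2019) proved convergence with negative momentum on bilinear games, and Zhang and Yu (2020) found exact conditions in that case. Without momentum, Zhang, Wang, Lessard and Grosse (2022) give local rates under strong concavity, and Wang and Chizat (2023) give expansions for small curvature. Shugart, Wang and Altschuler (2026) prove global convergence on $L$-smooth convex-concave games for $\beta=-1/2$ and $h=1/(5L)$. Our results are local, but they cover every $\beta\in(-1,0)$ up to the exact threshold of each game. The proof of Theorem 4.3 follows their use of co-coercivity at points that mix iterates with the equilibrium.

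For $\beta=0$, our energy identity is of a kind known for triangular skew-symmetric splittings (Krukier et al., 2002). On bilinear games it is the conservation law of Bailey et al. (2020).

**Resolvent Methods.** Wei (2021) proved a dimension-free Gearhart–Prüss theorem, which bounds the decay of a contractive linear flow by its resolvent. An and Lu (2025) study the descent-ascent flow by hypocoercivity. We use a discrete Gearhart–Prüss argument, the Kreiss lower bound (see Trefethen and Embree, 2005), and an integral estimate in the spirit of Kato (1966). The new work lies in handling alternation and schemes that are not contractive.

### 1.3 Organization

Section 2 fixes notation, and Section 3 gives an exact continuous-time model. Section 4 contains the main results, and Section 5 applies them to equilibrium selection. Longer proofs are in the appendices.

## 2 Preliminaries

**Min-Max Games.** We consider $\min_{x\in\mathbb R^{n_1}}\max_{y\in\mathbb R^{n_2}}f(x,y)$ with $f\in C^2$, and write $z=(x,y)$. We place a local Nash equilibrium at $z=0$ and take $f(0)=0$. Then $S_x=\nabla_x^2f(0)$ and $S_y=-\nabla_y^2f(0)$ are positive semidefinite. With $B=\nabla_{xy}f(0)$, put
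$$S=\begin{bmatrix}S_x&0\\0&S_y\end{bmatrix},\quad \Omega=\begin{bmatrix}0&B\\-B^\top&0\end{bmatrix},\quad G=S+\Omega=-\mathcal J,\quad K=\begin{bmatrix}S_x&B\\B^\top&S_y\end{bmatrix},\quad\Lambda=\lambda_{\max}(K).$$
The equilibrium is *nondegenerate* if $G$ is invertible.

The matrix $K$ is unitarily similar to $S+i\Omega$, and
$$\max(\|S\|,\|B\|)\le\|\nabla^2f(0)\|=\|G\|\le\Lambda\le\sqrt2\,\|G\|.\tag{2}$$
For the lower bound on $\Lambda$, note that $K$ dominates $\nabla^2f(0)$, and that the similar matrix with $-B$ in place of $B$ dominates $-\nabla^2f(0)$. For the upper bound, use $v^*(S+i\Omega)v=\Re(v^*Gv)-\Im(v^*Gv)$.

**Heavy Ball Momentum.** For $h>0$ and $\beta\in(-1,1)$, both algorithms have the form
$$z_{k+1}=z_k-hF_k+\beta(z_k-z_{k-1}),\qquad F_k=\begin{cases}(\nabla_xf(x_k,y_k),\,-\nabla_yf(x_k,y_k))&\text{(Sim-HB)},\\(\nabla_xf(x_k,y_k),\,-\nabla_yf(x_{k+1},y_k))&\text{(Alt-HB)}.\end{cases}$$

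**Local Behavior.** The state is $\xi_k=(z_k,z_{k-1})$, and $M$ is the Jacobian of $\xi_k\mapsto\xi_{k+1}$ at $0$. If the spectral radius $\rho(M)$ is below $1$, the iterates converge locally at an exponential rate. If $\rho(M)>1$, the equilibrium is unstable.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $|v|_Q^2=v^*Qv$, and $\sigma_{\min}$ for the least singular value. For matrices, $\Re X=(X+X^*)/2$ and $\Im X=(X-X^*)/(2i)$. Scalars added to matrices are multiples of $I$. Finally,
$$d_k=z_k-z_{k-1},\qquad m_k=z_k+z_{k-1},\qquad a_{k+1}=m_{k+1}-m_k=d_{k+1}+d_k.$$

## 3 An Exact Continuous-Time Model

Both algorithms can be written as
$$2(1+\beta)d_{k+1}+2hF_k=2\beta a_{k+1}.\tag{3}$$
Let $U_k=2(1+\beta)|z_k|^2-\beta|m_k|^2$. The inner product of (3) with $m_{k+1}$ gives
$$U_{k+1}-U_k=\beta|a_{k+1}|^2-2h\langle F_k,m_{k+1}\rangle.\tag{4}$$

**Proposition 3.1.** *Let $P=2(1+\beta)-hK$. With $r_k=m_k/2$, linearized Alt-HB is the trapezoidal rule with step $h$ for*
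$$P\dot z-4\beta\dot r=-2Gz,\qquad \tfrac h2\,\dot r=z-r.$$
*Its energy $E_k=z_k^\top Pz_k-\beta|m_k|^2$ satisfies*
$$E_{k+1}-E_k=\beta|a_{k+1}|^2-h|m_{k+1}|_S^2.\tag{5}$$

*Proof.* Comparing blocks shows that $2F_k=Gm_{k+1}-Kd_{k+1}$ for the linearized method. So (3) becomes $Pd_{k+1}-4\beta(r_{k+1}-r_k)=-hGm_{k+1}$, the trapezoidal rule for the first equation. For the second equation the rule reduces to $r_{k+1}=m_{k+1}/2$. Inserting the formula for $F_k$ in (4) gives (5). ∎

Thus alternation produces a symmetric mass matrix $P$, and negative momentum dissipates energy.

## 4 Analysis of Local Dynamics

### 4.1 Jacobian and Damping Profile

Let $N=0$ for Sim-HB and $N=\begin{bmatrix}0&0\\-B^\top&0\end{bmatrix}$ for Alt-HB. After linearization, $F_k=Gz_k+Nd_{k+1}$. Define
$$p(\zeta)=\zeta-(1+\beta)+\beta/\zeta,\qquad T(\zeta)=p(\zeta)+hG+h(\zeta-1)N.$$

**Lemma 4.1.** *A number $\zeta\ne0$ is an eigenvalue of $M$ if and only if $T(\zeta)$ is singular. Otherwise*
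$$(\zeta-M)^{-1}(z_0,z_{-1})=\Big(v,\frac{v+z_{-1}}{\zeta}\Big),\qquad v=T(\zeta)^{-1}\Big[(I+hN)z_0-\frac\beta\zeta z_{-1}\Big].$$

*Proof.* The linearized recursion is $(I+hN)z_{k+1}+(hG-hN-1-\beta)z_k+\beta z_{k-1}=0$. Use it to eliminate $v'$ from $(\zeta-M)(v,v')=(z_0,z_{-1})$. ∎

We measure how strongly the game damps the frequency $\omega$ by $\psi(\omega)$, where
$$\psi(\omega)=\sigma_{\min}(G+i\omega),\qquad \Gamma=\inf_{0<\omega\le\|B\|}\frac{\psi(\omega)}{\omega^2}\quad(\Gamma=\infty\text{ if }B=0).$$
The function $\psi$ is even and 1-Lipschitz. It is nondecreasing on $[\|B\|,\infty)$, because for unit $v$ we have $|(G+i\omega)v|^2=|Gv|^2+2\omega\Im(v^*Gv)+\omega^2$ and $|\Im(v^*Gv)|\le\|B\|$.

At a nondegenerate equilibrium, $\Gamma>0$ exactly when all eigenvalues of $G$ have positive real part. By Wang and Chizat (2023, Theorem 2.1), this is the partial curvature condition assumed by Feng et al.

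The update scheme enters through two numbers:
$$(\nu,\chi)=\Big(\frac{1+\beta}2,\,1\Big)\ \text{ for Sim-HB},\qquad(\nu,\chi)=(\beta,\,2)\ \text{ for Alt-HB}.$$
For $\varepsilon\in[0,1)$, we call $(h,\beta)$ **$\varepsilon$-admissible** if $|\beta|\le1-\varepsilon$ and
$$h\Lambda<(1-\varepsilon)\chi(1+\beta),\tag{H1}$$
$$\nu h\Big(1+\frac{h\|B\|}{1-\beta}\Big)<(1-\varepsilon)(1-\beta)^2\,\Gamma.\tag{H2}$$
For Alt-HB with $\beta<0$, condition (H2) holds automatically.

### 4.2 Analysis of Step Sizes

**Theorem 4.2.**

1. *At a nondegenerate equilibrium, $0$-admissibility implies $\rho(M)<1$ for either scheme.*
2. *For Alt-HB, if $h\Lambda\ge2(1+\beta)$, then $M$ has a real eigenvalue $\zeta\le-1$. If the inequality is strict, one can take $\zeta<-1$.*
3. *For Alt-HB with $\beta\le0$, the condition in part 1 is also necessary. In particular, for $\beta<0$ and every nondegenerate equilibrium,*
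$$\rho(M)<1\iff h<\frac{2(1+\beta)}{\Lambda}.$$

The proof is in Appendix B. The threshold has the same form as in minimization, and it shrinks as $\beta$ decreases. So the rule that smaller momentum permits larger steps, which Feng et al. derive from (1), is reversed for Alt-HB on $(-1,0)$.

At a degenerate equilibrium, $1$ is an eigenvalue of $M$, so linearization cannot prove convergence. The threshold is nevertheless the same.

**Theorem 4.3.** *Let $f$ be $C^2$ and convex-concave near $0$. Let $\beta<0$ and $h\Lambda<2(1+\beta)$. There are $r,C>0$ such that, whenever $|\xi_0|\le r$, Alt-HB converges to a local Nash equilibrium and*
$$\sup_k|\xi_k|^2+\sum_{k\ge0}|\nabla f(z_k)|^2\le C|\xi_0|^2.$$

The proof, in Appendix C, constructs a nonlinear version of $E_k$. By (2), on an $L$-smooth game both theorems cover every $\beta<0$ and $h<\sqrt2(1+\beta)/L$.

### 4.3 Analysis of Convergence Rates

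Define
$$\delta(\omega)=\frac{\nu h\omega^2}{(1-\beta)^2},\qquad \Psi=\frac h{1-\beta}\,\min_{0\le\omega\le\|B\|}\big(\psi(\omega)-\delta(\omega)\big).$$
The term $\delta(\omega)$ is the damping that the algorithm removes at frequency $\omega$. It is negative exactly for Alt-HB with $\beta<0$.

**Theorem 4.4.** *For every $\varepsilon\in(0,1)$ there are $c,C>0$, depending only on $\varepsilon$, with the following property. For either scheme, every nondegenerate local Nash equilibrium and every $\varepsilon$-admissible $(h,\beta)$, we have $\Psi>0$ and*
$$1-C\Psi k\ \le\ \|M^k\|\ \le\ Ce^{-c\Psi k}\qquad(k\ge0).$$
*If $\nabla^2f$ is $\ell$-Lipschitz and $h\ell|\xi_0|\le c\Psi$, then the nonlinear iterates satisfy $|\xi_k|\le Ce^{-c\Psi k}|\xi_0|$.*

Hence the first $k$ with $\|M^k\|\le1/2$ is of order $1/\Psi$ on every such game. Alternation changes the formula for $\Psi$ only by lowering $\nu$ from $(1+\beta)/2$ to $\beta$. Neither small curvature nor equal dimensions are needed.

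The proof is in Appendix D. Its main observation is that, on the unit circle, alternation multiplies $S$ by a complex phase. Such a phase changes the least singular value only by a bounded factor (Lemma A.1).

The next theorem shows that a bound of this kind requires (H2), up to a constant.

**Theorem 4.5.** *There is an absolute constant $c>0$ such that, for either scheme, if $\nu>0$ and $h\|B\|\le1-\beta$, then*
$$\sup_k\|M^k\|\ge c\,\nu h/\Gamma.$$

The proof is in Appendix E.

**Example 4.6.** Let $H$ be the $n\times n$ upper triangular matrix with ones on the diagonal and twos above it. Its symmetric part is $\mathbf 1\mathbf 1^\top$, so $\|H\|\ge n$. Also $(H^{-1})_{jl}=(-1)^{j+l}H_{jl}$, so $\sigma_{\min}(H)\le1/n$.

Diagonalizing the skew part and adjusting phases shows that $H$ is unitarily similar to $bb^\top+i\Theta$. Here $b$ is real, and $\Theta$ is real diagonal with trace zero. Consider the quadratic game with
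$$S_x=S_y=\alpha bb^\top,\qquad B=I+\alpha\Theta.$$
Then $G$ is unitarily similar to $(\alpha H+i)\oplus(\alpha H-i)$. Its eigenvalues are $\alpha\pm i$, so the hypotheses behind (1) hold for small $\alpha>0$. However, $\|B\|\ge1$ and $\Gamma\le\psi(1)\le\alpha/n$.

Take $\alpha$ small and $h$ equal to half the right side of (1). Theorem 4.5 shows that Sim-HB amplifies some initial state by a factor of order at least $(1-\beta)^2n$. The gradient flow on this game never increases the distance to equilibrium.

### 4.4 Games Dominated by Interaction

In the setting of Feng et al. (2025, Theorem 4.9), condition (H2) has the right constant.

**Proposition 4.7.** *Let $B$ be square and invertible, with distinct singular values $\sigma_j$ and unit singular vectors $u_j,v_j$. Let $S=\alpha S_0$ and $\mu_j=\frac12|(u_j,v_j)|_{S_0}^2$. Fix $\beta$, $B$ and $S_0$. For either scheme, as $h,\alpha\to0$,*
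$$\log\rho(M)=-\frac h{1-\beta}\min_j\Big(\alpha\mu_j-\frac{\nu h\sigma_j^2}{(1-\beta)^2}\Big)+O\big(h(h+\alpha)^2\big).$$
*If all $\mu_j>0$, then $\Gamma=(1+o(1))\,\alpha\min_j\mu_j/\sigma_j^2$.*

The proof is in Appendix F. For $\nu>0$, stability is therefore lost at $h=(1+o(1))(1-\beta)^2\Gamma/\nu$. For Sim-HB this recovers (1). For Alt-HB with $\beta>0$, the range is larger by the factor $(1+\beta)/(2\beta)$.

**Remark 4.8.** Per unit of time $kh$, alternation improves the decay of mode $j$ by $h\sigma_j^2/(2(1-\beta)^2)$. Theorem 4.9 of Feng et al. states twice this value. Taking traces in their Proposition 4.3 with $f=xy$ confirms the factor $1/2$.

## 5 Implicit Regularization

Feng et al. argue, heuristically and by experiment, that smaller momentum leads to flatter regions. Theorem 4.2 gives a rigorous statement about the curvature at the limit. Ahn et al. (2022) used the same reasoning for gradient descent.

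**Corollary 5.1.** *Let $f\in C^2$ and $\beta\ne0$. For Lebesgue almost every $(z_0,z_{-1})$, if Alt-HB converges to a local Nash equilibrium $z^*$, then $\|\nabla^2f(z^*)\|\le2(1+\beta)/h$.*

*Proof.* Lee et al. (2019, Theorem 2) consider a $C^1$ map whose Jacobian is everywhere invertible. They show that the points converging to fixed points with spectral radius above $1$ form a null set. The Jacobian determinant of Alt-HB is $\pm\beta^{n_1+n_2}\neq0$. Now apply Theorem 4.2, part 2, and (2). ∎

## 6 Conclusions and Future Directions

The number $\Lambda$ and the function $\psi$ describe the local behavior of heavy ball momentum in min-max games. They give the exact step size threshold for alternating negative momentum, and matching bounds on the iteration count for both schemes.

Our convergence results are local and deterministic. The constants in Theorem 4.4 are not uniform as $|\beta|\to1$, so the accelerated regime is not covered. For Alt-HB with $\beta>0$, condition (H2) is sharp in the senses of Theorem 4.5 and Proposition 4.7, but we do not have an exact stability criterion for every game.

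## A Estimates on the Unit Circle

**Lemma A.1.** *Let $Y^*=-Y$ and $Q\succeq0$, and put $\sigma(w)=\sigma_{\min}(Y+wQ)$ for $\Re w>0$. Either $\sigma\equiv0$, or $\sigma>0$ and $\log\sigma$ is 1-Lipschitz for the metric $|dw|/\Re w$. In particular, for $0\le\varphi<\pi/2$,*
$$\frac{\cos\varphi}{1+\sin\varphi}\,\sigma(1)\le\sigma(e^{-i\varphi})\le\frac{1+\sin\varphi}{\cos\varphi}\,\sigma(1).$$

*Proof.* If $(Y+wQ)v=0$, the real part of the inner product with $v$ gives $Qv=0$. Then $Yv=0$, so $\sigma\equiv0$.

Otherwise let $R=(Y+wQ)^{-1}$. We have $\Re R=(\Re w)R^*QR=(\Re w)RQR^*$. Hence
$$\|dR/dw\|=\|RQR\|\le\|RQ^{1/2}\|\,\|Q^{1/2}R\|\le\|R\|/\Re w.$$
This is the Lipschitz bound for $\log\|R\|=-\log\sigma$. The arc from $1$ to $e^{-i\varphi}$ has length $\int_0^\varphi dt/\cos t=\log\frac{1+\sin\varphi}{\cos\varphi}$. ∎

For Alt-HB, with $\Delta_w=\mathrm{diag}(I,wI)$,
$$T(w^2)=\Delta_w\big(p(w^2)+hS+hw\Omega\big)\Delta_w^{-1}.\tag{6}$$

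Now let $\zeta=e^{2i\varphi}$. By conjugation it suffices to consider $\varphi\in[0,\pi/2]$. Put $s=\sin\varphi$, $\hat\delta=4\nu s^2/h$, and
$$X=i\omega+\Omega+\gamma(S-\hat\delta),\qquad(\omega,\gamma)=\begin{cases}\big((1-\beta)\sin(2\varphi)/h,\ 1\big)&\text{(Sim-HB)},\\\big(2(1-\beta)s/h,\ e^{-i\varphi}\big)&\text{(Alt-HB)}.\end{cases}$$

- For Sim-HB, $p(\zeta)=ih\omega-h\hat\delta$. So $T(\zeta)=hX$, and $\delta(\omega)=\hat\delta\cos^2\varphi$.
- For Alt-HB, $p(\zeta)=(1-\beta)(\zeta-1)+\beta(\zeta-1)^2/\zeta=ih\omega e^{i\varphi}-h\hat\delta$. So $T(\zeta)=hw\Delta_wX\Delta_w^{-1}$ with $w=e^{i\varphi}$, and $\delta(\omega)=\hat\delta$.

In both cases $\sigma_{\min}(T(\zeta))=h\,\sigma_{\min}(X)$. We write $\bar\delta(\omega)=\big(1+\frac{h\omega}{1-\beta}\big)\delta(\omega)$.

**Lemma A.2.** *For Alt-HB, $\sigma_{\min}(X)$ is at least each of the following:*

- *(a) $\omega+s\hat\delta-\Lambda$;*
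- *(b) $\cos\varphi\,(\omega-\|B\|)$;*
- *(c) $\frac12\cos\varphi\,(\psi(\omega)-\bar\delta(\omega))$, if $\nu\ge0$;*
- *(d) $\frac12\cos\varphi\,(\psi(\omega)^2+\delta(\omega)^2)^{1/2}$, if $\nu\le0$.*

*For Sim-HB, (b) and (c) hold when $\varphi\le\pi/4$, and $\sigma_{\min}(X)\ge(1+\beta)/h-\Lambda$ when $\varphi\ge\pi/4$.*

*Proof.* Consider Alt-HB. Bound (a) follows from $\Im X=\omega+s\hat\delta-(sS+i\Omega)$ and $sS+i\Omega\preceq\Lambda$. Bound (b) follows from $\Im(e^{i\varphi}X)=\cos\varphi\,(\omega-i\Omega)$.

For (c), write $X=[i(\omega+s\hat\delta)+\Omega+e^{-i\varphi}S]-\hat\delta\cos\varphi$. Lemma A.1 and the Lipschitz property of $\psi$ give
$$\sigma_{\min}(X)\ge\frac{\cos\varphi}{1+s}\big(\psi(\omega)-s\hat\delta\big)-\hat\delta\cos\varphi=\frac{\cos\varphi}{1+s}\big(\psi(\omega)-(1+2s)\hat\delta\big).$$
Here $(1+2s)\hat\delta=\bar\delta(\omega)$, and (c) is trivial if the last bracket is negative.

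For (d), apply Lemma A.1 with $Q=S+|\hat\delta|$. Then use $|(G+i\omega+t)v|^2\ge|(G+i\omega)v|^2+t^2|v|^2$ for $t\ge0$.

For Sim-HB, $\Im X=\omega-i\Omega$ gives (b). If $\varphi\le\pi/4$, then $\cos^{-2}\varphi\le1+\sin2\varphi$. So $\hat\delta\le\bar\delta(\omega)$, which gives (c). If $\varphi\ge\pi/4$, then $-\Re X=\hat\delta-S\succeq(1+\beta)/h-\Lambda$. ∎

**Lemma A.3.** *Under the hypotheses of Theorem 4.4, $0<\Psi\le C$ and*
$$\sigma_{\min}\big(T(e^{2i\varphi})\big)\ge c\,(\Psi+|\nu|\varphi^2).$$
*Moreover $\sigma_{\min}(T(e^{2i\varphi}))\ge c$ on an interval $[\varphi_0,\pi/2]$, where $\varphi_0<\pi/2$ for Alt-HB and $\varphi_0=\pi/8$ for Sim-HB. The numbers $c,C,\varphi_0$ depend only on $\varepsilon$.*

*Proof.* We have $\Psi\le h\psi(0)/(1-\beta)\le C$. If $\nu<0$, then $\Psi>0$ because $\psi(0)>0$. If $\nu\ge0$, then (H2) gives $\Gamma>0$ and
$$0\le\delta\le\bar\delta\le(1-\varepsilon)\psi\quad\text{on }[0,\|B\|],\tag{7}$$
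so again $\Psi>0$.

For Alt-HB, $h(\omega+s\hat\delta)=2(1-\beta)s+4\beta s^3$. At $s=1$ this exceeds $h\Lambda$ by at least $2\varepsilon^2$. So (a) gives $\sigma_{\min}(T)\ge\varepsilon^2$ on some $[\varphi_0,\pi/2]$. For Sim-HB, Lemma A.2 gives the same bound on $[\pi/4,\pi/2]$.

On the remaining arc, $\cos\varphi\ge c$. We claim that there
$$\sigma_{\min}(X)\ge c\,(\psi(\omega)+|\delta(\omega)|).\tag{8}$$
For $\nu\le0$ this follows from (d). For $\nu>0$ there are two cases.

- If $\omega\le(1+\varepsilon/8)\|B\|$, then (7) and the monotonicity of $\psi$ beyond $\|B\|$ give $\bar\delta(\omega)\le(1+\varepsilon/8)^3(1-\varepsilon)\psi(\omega)\le(1-\varepsilon/2)\psi(\omega)$. Now (c) gives (8).
- Otherwise (b) gives $\omega\le C\sigma_{\min}(X)$. Since $h\omega\le4$, we get $\bar\delta(\omega)\le C\sigma_{\min}(X)$. Then (c) gives $\psi(\omega)\le C\sigma_{\min}(X)$, and (8) follows.

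By the definition of $\Psi$ and the same monotonicity, $h(\psi(\omega)+|\delta(\omega)|)\ge c\Psi$. Also $h|\delta(\omega)|\ge c|\nu|\varphi^2$ on this arc. This proves the displayed bound. For Sim-HB we have $\nu\ge\varepsilon/2$, so that bound gives $\sigma_{\min}(T)\ge c$ on $[\pi/8,\pi/2]$. ∎

## B Proof of Theorem 4.2

**Part 1.** We first show that $M$ has no eigenvalue on the unit circle. At $\varphi=0$, $T=hG$ is invertible. Lemma A.2 and (H1) cover $\varphi=\pi/2$ for Alt-HB and $\varphi\ge\pi/4$ for Sim-HB. At the other angles, use (d) if $\nu<0$. If $\nu\ge0$, use (b) when $\omega>\|B\|$, and (c) with (H2) when $0<\omega\le\|B\|$.

If $\nu<0$, then $P\succ0$ and $\beta<0$. So $E_k$ is a positive definite form in $\xi_k$, and it is nonincreasing by (5). Hence $\rho(M)\le1$, and so $\rho(M)<1$.

If $\nu\ge0$, admissibility is preserved as $h$ decreases. No eigenvalue crosses the unit circle along the way, so it suffices to treat small $h$. As $h\to0$, the eigenvalues of $M$ tend to $\beta$ or $1$. An eigenvalue $\zeta$ tending to $1$ satisfies $-p(\zeta)/h\in\mathrm{Sp}(G+(\zeta-1)N)$. Thus
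$$\zeta=1-\frac{h\lambda}{1-\beta}+o(h)\quad\text{for some }\lambda\in\mathrm{Sp}(G).$$
Since $\Gamma>0$, we have $\Re\lambda>0$. So $|\zeta|<1$ for small $h$.

**Part 2.** For $t\ge1$, $T(-t)$ is similar to the symmetric matrix
$$-\Big(t+1+\beta+\frac\beta t\Big)+h\begin{bmatrix}S_x&\sqrt t\,B\\\sqrt t\,B^\top&S_y\end{bmatrix}.$$
Its top eigenvalue equals $h\Lambda-2(1+\beta)$ at $t=1$ and tends to $-\infty$ as $t\to\infty$. It therefore vanishes at some $t\ge1$, and $t>1$ in the strict case.

**Part 3.** By part 2, (H1) is necessary. For $\beta\le0$, (H2) can fail only when $\beta=0$ and $\Gamma=0$. Then $\psi(\omega)=0$ for some $\omega\in(0,\|B\|]$. Under (H1), $h\omega<2$, so this $\omega$ corresponds to some $\varphi<\pi/2$. By Lemma A.1, $X$ is singular there. ∎

## C Proof of Theorem 4.3

Fix a small $\eta>0$ and put $Q=S+\eta$. Here $C$ may depend on $h$, $\beta$ and $\nabla^2f(0)$, but not on $\eta$. Choose a ball around $0$ on which $f$ is convex-concave and $\|\nabla^2f-\nabla^2f(0)\|\le\eta$. In Steps 1–3 we assume $|\xi_k|\le r_0$, where $r_0=r_0(\eta)$ is so small that all points used lie in this ball.

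**Step 1: telescoping.** Let $D_\phi(u',u)=\phi(u')-\phi(u)-\langle\nabla\phi(u),u'-u\rangle$, and define
$$b_k=D_{f(\cdot,y_k)}(0,x_k)+D_{-f(x_{k+1},\cdot)}(0,y_k)+D_{f(\cdot,0)}(x_k,0)+D_{-f(0,\cdot)}(y_k,0).$$
Expanding the four terms gives
$$\langle F_k,z_k\rangle=b_k+f(z_k)-f(x_{k+1},y_k)+f(x_{k+1},0)-f(x_k,0).$$
The upper Hessian bounds along the two half-steps give
$$\langle F_k,d_{k+1}\rangle\ge2f(x_{k+1},y_k)-f(z_k)-f(z_{k+1})-\tfrac12|d_{k+1}|_Q^2.$$
Put $q_k=f(z_k)-2f(x_k,0)+b_k$. Since $m_{k+1}=2z_k+d_{k+1}$,
$$\langle F_k,m_{k+1}\rangle\ge q_k-q_{k+1}+b_k+b_{k+1}-\tfrac12|d_{k+1}|_Q^2.\tag{9}$$
By Taylor's theorem, $b_k=|z_k|_S^2+O(\eta|z_k|^2)$. Hence $q_k=\frac12z_k^\top Kz_k+O(\eta|z_k|^2)$.

**Step 2: co-coercivity.** If $0\preceq\nabla^2\phi\preceq Q'$ with $Q'\succ0$, and $g=\nabla\phi(u')-\nabla\phi(u)$, then $D_\phi(u',u)\ge\frac12|g|_{Q'^{-1}}^2$. To see this, compare the values of $\phi-\langle\nabla\phi(u),\cdot\rangle$ at its minimizer $u$ and at $u'-Q'^{-1}g$. For the four terms of $b_k$, the latter points lie in the ball when $r_0$ is small. Therefore $b_k\ge\frac12|g_k|_{Q^{-1}}^2+\frac12|g_k'|_{Q^{-1}}^2$, where
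$$g_k=\big(\nabla_xf(x_k,y_k)-\nabla_xf(0,y_k),\ \nabla_yf(x_{k+1},0)-\nabla_yf(x_{k+1},y_k)\big),$$
$$g_k'=\big(\nabla_xf(x_k,0),\ -\nabla_yf(0,y_k)\big).$$

Both vectors have linear part $Sz_k$, and $z\mapsto\nabla f(z)-\nabla^2f(0)z$ is $\eta$-Lipschitz. Put $t_k=|d_{k+1}|+|d_{k+2}|$. Then $g_{k+1}-g_k$ and $g'_{k+1}-g'_k$ both have the form $Qd_{k+1}+e$ with $|e|\le C\eta t_k$. Using $|Qd+e|_{Q^{-1}}^2\ge|d|_Q^2+2\langle d,e\rangle$, we get
$$b_k+b_{k+1}\ge\tfrac14|g_{k+1}-g_k|_{Q^{-1}}^2+\tfrac14|g'_{k+1}-g'_k|_{Q^{-1}}^2\ge\tfrac12|d_{k+1}|_Q^2-C\eta t_k^2.\tag{10}$$

**Step 3: absorbing the error.** The same Lipschitz bound gives
$$2(F_{k+1}-F_k)=Ga_{k+2}-K(d_{k+2}-d_{k+1})+O(\eta t_k).$$
Subtract consecutive instances of (3) and use $d_{k+2}-d_{k+1}=a_{k+2}-2d_{k+1}$. This yields
$$2Pd_{k+1}=(P+hG-2\beta)a_{k+2}+2\beta a_{k+1}+O(\eta t_k).$$
Since $P\succ0$ and $d_{k+2}=a_{k+2}-d_{k+1}$, for small $\eta$ we obtain
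$$t_k\le C(|a_{k+1}|+|a_{k+2}|).\tag{11}$$

Let $V_k=U_k-2hq_k$. By (4) and (9)–(11), there is a constant $C_1$, independent of $\eta$, with
$$V_{k+1}-V_k\le-|\beta||a_{k+1}|^2+C_1\eta\big(|a_{k+1}|^2+|a_{k+2}|^2\big).$$
Put $W_k=V_k-C_1\eta|a_{k+1}|^2$, which is a function of $\xi_k$. Then $W_k=E_k+O(\eta|\xi_k|^2)$, and $E_k$ is positive definite in $\xi_k$. For small $\eta$ we conclude that
$$C^{-1}|\xi_k|^2\le W_k\le C|\xi_k|^2,\qquad W_{k+1}\le W_k-\tfrac12|\beta||a_{k+1}|^2.$$
The two-sided bound also holds at index $k+1$, since $|\xi_{k+1}|\le C|\xi_k|$.

**Step 4: convergence.** If $|\xi_0|$ is small, induction gives $|\xi_k|\le C|\xi_0|\le r_0$ for all $k$, and $\sum|a_k|^2\le C|\xi_0|^2$. By (11), $\sum|d_k|^2\le C|\xi_0|^2$. The update rule gives $|\nabla f(z_k)|\le C(|d_k|+|d_{k+1}|)$, which proves the stated bound.

A subsequence of $\xi_k$ therefore tends to some $(z',z')$ with $\nabla f(z')=0$. For small $r$, the function $f$ is convex-concave near $z'$, so $z'$ is a local Nash equilibrium. By continuity, $h\Lambda<2(1+\beta)$ also holds at $z'$. Apply the stability bound just proved at $z'$, starting from late terms of the subsequence. It shows that the whole sequence converges to $z'$. ∎

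## D Proof of Theorem 4.4

All constants depend only on $\varepsilon$. We know that $\rho(M)<1$ and $0<\Psi\le C$. In Steps 1–4, the iterates are those of the linearized method.

**Step 1: the increments are square summable.** Suppose $\nu>0$. We show that
$$\nu\sum_{k\ge0}|d_k|^2\le C|\xi_0|^2.\tag{12}$$
On the unit circle, the vector $v$ of Lemma 4.1 satisfies $(\zeta-1)v=z_0+\sum_{k\ge1}d_k\zeta^{-k}$. By Parseval's identity, it suffices to prove
$$\int_0^{\pi/2}\nu\varphi^2\,|T(e^{2i\varphi})^{-1}u|^2\,d\varphi\le C|u|^2\tag{13}$$
for each fixed real vector $u$. By linearity we may assume that $u$ is supported on one player's coordinates. Then $|T^{-1}u|=|X^{-1}u|/h$. Lemma A.3 handles $[\varphi_0,\pi/2]$, so it remains to treat $(0,\varphi_0]$.

Put $\tau=\nu h/(1-\beta)^2$, so that $\delta(\omega)=\tau\omega^2$, and define
$$g(\lambda)=\frac\lambda2+\frac{\lambda}{2(1+\tau\lambda)},\qquad R(\omega)=(G+g(i\omega))^{-1}.$$
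We have $\Re g\ge0$ on $\Re\lambda\ge0$, and $\mathrm{Sp}(G)$ lies in the open right half-plane. So $(G+g(\lambda))^{-1}$ is analytic on $\Re\lambda\ge0$, and it equals $2/\lambda+O(|\lambda|^{-2})$ at infinity. Cauchy's theorem on large half-discs gives
$$\int_{\mathbb R}\Big(|Ru|_S^2+\Re g(i\omega)\,|Ru|^2\Big)d\omega=\int_{\mathbb R}\Re(u^*Ru)\,d\omega=2\pi|u|^2.\tag{14}$$

For $\varphi\in(0,\varphi_0]$, we have $\tau\omega\le C$, and $\hat\delta$ is comparable to $\delta(\omega)$. Hence
$$|g(i\omega)-i\omega|\le C\hat\delta,\qquad\Re g(i\omega)=\frac{\delta(\omega)}{2(1+\tau^2\omega^2)}\ge c\hat\delta.$$
Lemma A.3 gives $\|X^{-1}\|\le C/\hat\delta$. For any vector $v$, we have $\Re(v^*X^*v)=\Re\gamma\,(|v|_S^2-\hat\delta|v|^2)$, and here $\Re\gamma\ge c$. Taking $v=(X^*)^{-1}u'$ for unit vectors $u'$ gives
$$\|X^{-1}S^{1/2}\|^2\le\hat\delta\|X^{-1}\|^2+C\|X^{-1}\|\le C/\hat\delta.$$
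The resolvent identity reads
$$X^{-1}=R+X^{-1}\big[(1-\gamma)S+g(i\omega)-i\omega+\gamma\hat\delta\big]R.$$
Combining these facts,
$$\hat\delta\,|X^{-1}u|^2\le C\big(|Ru|_S^2+\Re g(i\omega)\,|Ru|^2\big).$$
On this arc, $\nu\varphi^2\le Ch\hat\delta$ and $d\omega/d\varphi\ge c/h$. So (14) implies (13).

**Step 2: the powers of $M$ are bounded.** We show that $|z_k|\le C|\xi_0|$. We will use
$$U_k=2(1-\beta)|z_k|^2+4\beta\langle z_k,d_k\rangle-\beta|d_k|^2.\tag{15}$$

*Sim-HB.* Here $\nu\ge\varepsilon/2$. Since $\langle Gz_k,z_k\rangle\ge0$,
$$-h\langle F_k,m_{k+1}\rangle\le-h\langle F_k,d_{k+1}\rangle=\langle d_{k+1}-\beta d_k,d_{k+1}\rangle.$$
So (4) and (12) give $U_k\le C|\xi_0|^2$. Then (15) and (12) bound $|z_k|$.

*Alt-HB with $\beta\le0$.* By (H1) and (5), $2\varepsilon^2|z_k|^2\le E_k\le E_0\le C|\xi_0|^2$.

*Alt-HB with $\beta>0$.* By (5) and (12), $E_k\le C|\xi_0|^2$ and $\beta|d_k|^2\le C|\xi_0|^2$.

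If $\beta\le\varepsilon/4$, then $P\succeq2\varepsilon$ gives $E_k\ge\varepsilon|z_k|^2-4\beta|z_k||d_k|-\beta|d_k|^2$. This bounds $|z_k|$.

If $\beta>\varepsilon/4$, then $|d_k|\le C|\xi_0|$ for all $k$, and the update rule gives $h|Gz_k|\le C|\xi_0|$. Also,
$$z^\top Kz\le z^\top Gz+2\langle x,S_xx+By\rangle\le3|z||Gz|.$$
Hence $U_k=E_k+hz_k^\top Kz_k\le C|\xi_0|^2+C|z_k||\xi_0|$, and (15) bounds $|z_k|$.

In all cases, $\sup_k\|M^k\|\le C$.

**Step 3: exponential decay.** Lemmas 4.1 and A.3 give $\|(\zeta-M)^{-1}\|\le C/\Psi$ on the unit circle. So convolution with $(M^j)_{j\ge0}$ has norm at most $C/\Psi$ on $\ell^2$. Applying it to the finite sequence $(M^j\xi)_{0\le j\le k}$ gives
$$\sum_{j=0}^k(j+1)^2|M^j\xi|^2\le\frac C{\Psi^2}\sum_{j=0}^k|M^j\xi|^2\le\frac{C(k+1)}{\Psi^2}|\xi|^2.$$
By Step 2, $|M^k\xi|\le C|M^j\xi|$ for $j\le k$. Hence $\|M^k\|\le C/((k+1)\Psi)$. It follows that $\|M^{k_0}\|\le1/2$ for some $1\le k_0\le C/\Psi$. Submultiplicativity and Step 2 give $\|M^k\|\le Ce^{-c_1\Psi k}$ for some $c_1>0$.

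**Step 4: the lower bound.** Let $\omega_*$ attain the minimum defining $\Psi$. Using (7) when $\nu>0$, we have
$$h\big(\psi(\omega_*)+|\delta(\omega_*)|\big)\le C\Psi.$$
We look for an angle $\varphi$ with $\omega=\omega_*$ and $\cos\varphi\ge c$.

- If $\nu\le\varepsilon/4$, the scheme is Alt-HB. Then (H1) gives $h\omega_*\le(1-\varepsilon/2)\cdot2(1-\beta)$, so such an angle exists.
- If $\nu>\varepsilon/4$ and $h\omega_*\le1-\beta$, there is such an angle in $[0,\pi/4]$.
- Otherwise $\Psi\ge c\,h\delta(\omega_*)\ge c$, and the lower bound is trivial for large $C$.

In the first two cases, Lemma A.1 gives $\sigma_{\min}(X)\le C\psi(\omega_*)+|\hat\delta|\le C\Psi/h$. Choose a unit vector $v$ with $|T(\zeta)v|\le C\Psi$, and put $\xi=(v,v/\zeta)$. Then $(\zeta-M)\xi=((I+hN)^{-1}T(\zeta)v,\,0)$. Telescoping and Step 2 give $|\zeta^k\xi-M^k\xi|\le C\Psi k|\xi|$. Since $|\zeta|=1$, we get $\|M^k\|\ge1-C\Psi k$.

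**Step 5: nonlinear iterates.** The norm $|\xi|_*=\sup_ke^{c_1\Psi k}|M^k\xi|$ satisfies $|\xi|\le|\xi|_*\le C|\xi|$ and $|M\xi|_*\le e^{-c_1\Psi}|\xi|_*$. When $h\ell|\xi|\le1$, Taylor's theorem shows that one step of the algorithm differs from $M\xi$ by at most $Ch\ell|\xi|^2$. So on the set $h\ell|\xi|_*\le c\Psi$, with $c$ small, each step contracts $|\cdot|_*$ by the factor $e^{-c_1\Psi/2}$. ∎

## E Proof of Theorem 4.5

We may assume that $\sup_k\|M^k\|<\infty$. Since $h\|N\|\le2$, Lemma 4.1 and the Neumann series give
$$\sup_k\|M^k\|\ge\frac{|\zeta|-1}{3\,\sigma_{\min}(T(\zeta))}\qquad(|\zeta|>1).$$
Fix $\omega\in(0,\|B\|]$ and put $t=h\omega\le1-\beta$. It suffices to find $\zeta$ with
$$|\zeta|-1\ge c\nu t^2,\qquad\sigma_{\min}(T(\zeta))\le Ch\psi(\omega).$$
The theorem then follows by taking the supremum over $\omega$.

*Sim-HB.* The map $\zeta\mapsto\zeta+\beta/\zeta$ sends $\{|\zeta|>1\}$ onto the exterior of the ellipse with semi-axes $1+\beta$ and $1-\beta$. So $p(\zeta)=it$ has a root $\zeta=re^{i\theta}$ with $1<r\le5$. There $T(\zeta)=h(G+i\omega)$.

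The real and imaginary parts of the equation read $(r+\beta/r)\cos\theta=1+\beta$ and $(r-\beta/r)\sin\theta=t$. Hence
$$\frac{t^2}{36}\le\sin^2\theta\le2(1-\cos\theta)=\frac{2(r-1)(1-\beta/r)}{r+\beta/r}\le\frac{4(r-1)}{1+\beta}.$$

*Alt-HB.* Here $\nu=\beta>0$. By the intermediate value theorem, there is $r>1$ with
$$r(r-1)(r-\beta)=\beta a^2,\qquad\text{where }a=\frac t{1-\beta/r^2}.$$
Since $t\le a\le1$, we get $r\le2$ and $r-1\ge\beta t^2/4$. Expanding shows that
$$(v^2+1)(v^2+\beta)-tv^3=(v^2-av+r)\Big(v^2+\frac{a\beta}{r^2}v+\frac\beta r\Big).$$
Take the root $v=a/2-i\sqrt{r-a^2/4}$, and put $w=iv$ and $\zeta=w^2$. Then $|\zeta|=r$ and $p(\zeta)/w=it$. By (6),
$$T(\zeta)=hw\,\Delta_w\,(i\omega+\Omega+S/w)\,\Delta_w^{-1}.$$
Here $1\le|w|\le\sqrt2$ and $\Re w\ge\sqrt3/2$. So $1/w$ lies in a fixed compact subset of the open right half-plane, and Lemma A.1 gives $\sigma_{\min}(T(\zeta))\le Ch\psi(\omega)$. ∎

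## F Proof of Proposition 4.7

The matrix $\Omega$ has simple eigenvalues $\pm i\sigma_j$, with orthonormal eigenvectors $(u_j,\pm iv_j)/\sqrt2$. As in Wang and Chizat (2023), the eigenvalues of $\Omega+tS_0$ are analytic near $t=0$, with
$$\lambda_j^\pm(t)=\pm i\sigma_j+t\mu_j+O(t^2).$$

For $u$ near $0$, the matrix $T(e^u)$ is singular exactly when, for some branch,
$$p(e^u)=-h\lambda_j^\pm(\alpha)\quad\text{(Sim-HB)},\qquad e^{-u/2}p(e^u)=-h\lambda_j^\pm(\alpha e^{-u/2})\quad\text{(Alt-HB)}.$$
The second equation comes from (6). In both cases the left side is $(1-\beta)u+\nu u^2+O(u^3)$. By the implicit function theorem, each branch has exactly one small root. It satisfies
$$u=-\frac{h\lambda}{1-\beta}-\frac{\nu h^2\lambda^2}{(1-\beta)^3}+O(h^3),\qquad\lambda=\pm i\sigma_j+\alpha\mu_j+O(\alpha^2+\alpha h).$$
All other eigenvalues of $M$ tend to $\beta$. Taking real parts gives the formula for $\log\rho(M)$.

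The matrix $G$ has an eigenvector basis with condition number $1+O(\alpha)$. So $\psi(\omega)=(1+O(\alpha))\,\mathrm{dist}(-i\omega,\mathrm{Sp}(G))$. Taking $\omega=\sigma_j$ gives the upper bound on $\Gamma$.

Conversely, any $\omega\le\|B\|$ with $\psi(\omega)/\omega^2=O(\alpha)$ lies within $O(\alpha)$ of some $\sigma_j$. There $\psi(\omega)\ge\alpha\mu_j-O(\alpha^2)$, which gives the matching lower bound. ∎
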